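# The Critical Margins of the Densest Cube Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the μ-relaxed densest cube problem we are given m points in ℝⁿ. We must find an axis-aligned unit cube that contains as many of them as any cube of side 1 − 2μ. Ben-David, Eiron and Simon proved that this takes polynomial time for μ ≥ 1/4 and is NP-hard for μ < 1/4. We ask what a margin is worth below this critical value.

We show that 1/4 is the first of an infinite sequence of critical values 1/4, 1/6, 1/8, …. The optimal base of the exponential dependence on n is exactly (⌈1/(2μ)⌉ − 1)^σ, where 2^σ is the optimal base for MAX-SAT. This identity is unconditional. The base is therefore constant between consecutive critical values. It jumps at each of them under the Exponential Time Hypothesis, and it equals ⌈1/(2μ)⌉ − 1 under the strong form of that hypothesis.

We then show that approximation can take the place of a margin. With no margin at all, a cube within a factor ρ of the optimum can be found in time (2 + min{n, log m}/log ρ)^{O(n)} times a polynomial. Under Gap-ETH, the optimal base for margin μ < 1/4 and ratio m^γ, for small γ, is min{1/μ, 1/γ}^{Θ(1)}.

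## 1 Introduction

A basic task of unsupervised learning is to locate a region of prescribed shape and size on which an unknown distribution puts much of its mass. For a hypothesis class of small VC-dimension, this amounts to finding a hypothesis that covers many points of a sample. Ben-David, Eiron and Simon [2] showed that this optimization problem is hard for cubes and for balls. They proposed to relax it by crediting the competing hypotheses only with the points that they contain with margin μ.

For axis-aligned unit cubes they found a critical margin. If μ ≥ 1/4, it suffices to try the cubes centered at sample points. If μ < 1/4, the problem is NP-hard, even to approximate.

NP-hardness does not distinguish a margin of 0.24 from a margin of 0.01. A learner working in moderate dimension would like to know the difference. We therefore consider the following question.

> *For a fixed margin μ, what is the smallest β such that the μ-relaxed densest cube problem in ℝⁿ can be solved in time βⁿ times a polynomial in the input size?*

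One might expect β to grow gradually as μ decreases. In fact it is a step function. Put

$$q(\mu)=\left\lceil \frac1{2\mu}\right\rceil-1 .$$

We prove (Theorem 3.1) that the infimum of the feasible β is q(μ)^σ. Here σ ∈ [0,1] does not depend on μ: the number 2^σ is the corresponding infimum for MAX-SAT.

| margin μ | [1/4, 1/2) | [1/6, 1/4) | [1/8, 1/6) | [1/10, 1/8) | … |
|---|---|---|---|---|---|
| optimal base | 1 | 2^σ | 3^σ | 4^σ | … |

The Exponential Time Hypothesis (ETH) gives σ > 0, and its strong form (SETH) gives σ = 1. Thus raising the margin from 1/6 to 0.249 does not improve the base at all, while under SETH the slightest decrease from 1/6 raises it from 2 to 3. Moreover, the steps stand or fall together. An algorithm with base smaller than q(μ) for a single μ ∈ (0, 1/4) would yield such an algorithm for every μ in that range.

Our second subject is what happens when the count, too, may be approximate. We give a deterministic algorithm that needs no margin and achieves any ratio ρ > 1 in time (2 + min{n, log m}/log ρ)^{O(n)} times a polynomial (Theorem 4.1). A variant achieves ratio 1 + ε with (n/ε)^{O(n)} m log m operations. We complement this with lower bounds under Gap-ETH (Theorem 5.1). They show that the factor n^{Θ(n)} is necessary, and that a ratio of m^γ is worth as much as a margin of γ^{Θ(1)}.

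The polynomial-time side of densest region detection has received further attention since [2]; see Shenmaier [19] and Gao, Shan, Srinivas and Vijayaraghavan [9]. Bounds of the form (1/μ)^{O(n)} follow from standard grid or covering arguments, as used for balls in [10, 11]. Our upper bound q(μ)ⁿ is a careful instance of such an argument. What is new is that it is tight, and that the same law holds whatever the complexity of MAX-SAT may be.

Without any relaxation, the problem is a special case of finding a deepest point in an arrangement of boxes. In fixed dimension this takes about m^{n/2} time, and Chan's reduction from the clique problem indicates that the exponent must grow with n [5, 6]. Near-linear approximations of the count are known for planar shapes [1, 3]. The standard recipe is to localize with a grid, replace the points by a small sample, and solve the sample exactly. For cubes in ℝⁿ the sample has size exponential in n, so this recipe leads to a factor 2^{O(n²)}. We know of no earlier bound of the form n^{O(n)}.

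Several of our tools are adapted from earlier work:

- Lemma 2.2 extends the embedding of [2, Theorem 3.3] from two values per coordinate to q values.
- Lemma 3.2 is a form of Schuler's width reduction [18], which was applied to MAX-SAT in [17].
- Regrouping variables to change the domain size is familiar from constraint satisfaction [14, 20]. The obstacle in our setting is that a point can constrain all n coordinates, but can test each of them from one side only.
- Section 4 uses Clarkson's sampling argument [7] and weighted cuts in the manner of Chan [6]. Its main new step is to reduce the number of undecided coordinates per point by half, at a cost of only 2^{O(n)}.
- Section 5 uses randomized products as in [4].

Section 2 fixes definitions and translates cubes into a discrete problem. Section 3 determines the exact base. Section 4 presents the approximation algorithm and Section 5 the corresponding lower bounds. Section 6 lists some open questions.

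## 2 Definitions and Basic Results

We first define the problems and the complexity measure. We then give reductions, in both directions, between the geometric problem and a discrete one. Logarithms are to base 2, and [q] = {0, …, q−1}.

### 2.1 The Optimization Problems

An *s-cube* is a product of n closed intervals of length s. The margin μ is a fixed rational number in [0, 1/2), and we set q(0) = ∞. Multi-sets are given as lists with repetitions.

**DAC[μ]** The input is a multi-set P of m rational points in ℝⁿ. Let V_μ(P) be the largest number of them in a (1−2μ)-cube. The task is to output a 1-cube containing at least V_μ(P) points. For μ = 0 this is the unrelaxed Densest Axis-aligned Cube problem.

**MAX-SAT** The input is a multi-set of clauses, of any lengths, over n Boolean variables. The task is to find an assignment that satisfies as many of them as possible.

**MAX-THR(q)** There are n variables z_1, …, z_n with values in [q]. A *condition* has the form "z_i ≥ t" or "z_i < t", where t ∈ {1, …, q−1} is called its *cut*. A *term* is a conjunction of conditions, possibly empty, with **at most one condition on each variable**. The input is a multi-set of terms. The task is to find an assignment that satisfies as many of them as possible, and OPT denotes this maximum.

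An algorithm achieves *ratio* ρ if the value of its output is always at least V_μ(P)/ρ, or OPT/ρ, respectively. We identify conditions and terms with their 0/1-valued indicator functions.

A *cell* is a set C = I_1 × … × I_n, where each I_i is a non-empty interval of [q]. A non-empty intersection of terms is a cell. A term is *live* in C if some z ∈ C satisfies it. A condition on z_i is *open* in C if it is not constant on I_i. For I_i = {a, …, b}, this means that its cut satisfies a < t ≤ b. We write w_C(τ) for the number of conditions of the term τ that are open in C. The other conditions of a live term hold throughout C.

### 2.2 Exponential Complexity

The *base* B(Π) of a problem Π is the infimum of all β ≥ 1 such that Π can be solved in time βⁿ L^{O(1)}. Here L is the input length, and the degree of the polynomial may depend on β. We define

$$\sigma=\log B(\text{MAX-SAT})\in[0,1].$$

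In Sections 2 and 3, "algorithm" may be read throughout as deterministic, or throughout as randomized with bounded error. The reductions in these sections are deterministic, and error can be reduced by repeating a call and keeping the best answer.

We refer to three standard hypotheses.

**ETH** [12] For some α > 0, 3-SAT on N variables cannot be solved in time O(2^{αN}). This implies σ > 0.

**SETH** [12] For every α < 1 there is a k such that k-SAT on N variables cannot be solved in time O(2^{αN}). This implies σ = 1.

**Gap-ETH** [8, 15] There are constants α, δ₀ ∈ (0,1) and Δ such that no randomized algorithm solves the following problem in time O(2^{αN}). Given a 3-CNF formula on N variables, each of which occurs in at least one and at most Δ clauses, decide whether it is satisfiable or every assignment violates at least a δ₀ fraction of its clauses.

Gap-ETH is often stated for formulas with O(N) clauses. The form above follows from that one by the degree reduction of [16].

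### 2.3 Cubes and Threshold Terms

**Lemma 2.1** *Let q = q(μ) if μ > 0, and q = m if μ = 0. An instance of DAC[μ] with m points in ℝⁿ reduces in polynomial time to m instances of MAX-THR(q), each with n variables and at most m terms. The reduction preserves ratios.*

**Proof:** We form one instance for each p ∈ P. Move the origin to p. For each coordinate i we shall choose unit intervals J_{i,0}, …, J_{i,q−1} that all contain 0, listed from left to right with repetitions allowed. An assignment z stands for the cube W_z = ∏_i J_{i,z_i}.

If x ≥ 0, then membership of x in J_{i,j} depends only on the right endpoint, so {j : x ∈ J_{i,j}} is a final segment of [q]. Likewise, it is an initial segment if x < 0. Hence, for each point of P, the set of z for which W_z contains it is either empty or a term. These terms form the instance, and the value of z is |W_z ∩ P|. The best of the m resulting cubes is our output.

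It remains to choose the intervals so that OPT ≥ V_μ(P) whenever p lies in an optimal s-cube, where s = 1 − 2μ.

For μ > 0 take J_{i,j} = [−s + 2μj, −s + 2μj + 1]. Since q = ⌈s/(2μ)⌉, we have 2μ(q−1) < s ≤ 2μq. By the first inequality, all these intervals contain 0. An interval [a, a+s] that contains 0 has a ∈ [−s, 0]. By the second inequality, some j ∈ [q] satisfies −s + 2μj ≤ a ≤ −s + 2μ(j+1), and then [a, a+s] ⊆ J_{i,j}. So some W_z contains the optimal s-cube.

For μ = 0, take as left endpoints the i-th coordinates of points of P that lie in [−1, 0]. An optimal cube can be moved upward in each coordinate until its lower face meets one of its points. It loses no point in the process, and it then has the form W_z. □

**Lemma 2.2** *Let 2 ≤ q ≤ q(μ). An instance of MAX-THR(q) with n variables and m terms reduces in polynomial time to an instance of DAC[μ] with m points in ℝⁿ. The reduction preserves ratios.*

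**Proof:** Let s = 1 − 2μ and d = s/(q−1). Since q ≤ q(μ), we have d > 2μ, and so s + d > 1. Map each term to the point whose i-th coordinate is

$$
\begin{cases}
td & \text{if the term contains } z_i\ge t,\\
-s+(t-1)d & \text{if the term contains } z_i<t,\\
0 & \text{if it has no condition on } z_i .
\end{cases}
$$

For z ∈ [q]ⁿ, the s-cube ∏_i [−s + z_i d, z_i d] contains exactly the points of the terms that z satisfies. Hence V_μ ≥ OPT.

Conversely, let ∏_i J_i be any 1-cube. Let z_i be the largest t ∈ {1, …, q−1} with td ∈ J_i, and let z_i = 0 if there is none. If td ∈ J_i, then z_i ≥ t. If −s + (t−1)d ∈ J_i, then z_i < t. Indeed, otherwise J_i would also contain z_i d, which lies at distance at least s + d > 1 from that number. So z satisfies every term whose point is in the cube. □

## 3 The Exact Base of the Relaxed Problem

The main result of this section is the following.

**Theorem 3.1** *For every μ ∈ (0, 1/2),*

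$$B(\mathrm{DAC}[\mu])=\left(\left\lceil \frac1{2\mu}\right\rceil-1\right)^{\sigma}.$$

By Lemmas 2.1 and 2.2, we have to compare the problems MAX-THR(q) for different q. We shall re-encode blocks of variables over a new domain. This replaces a term by a number of new terms that is exponential in its length, so we first make all terms logarithmically short.

### 3.1 Shortening the Terms

The algorithm of [2] for μ = 1/4 guesses one point of an optimal cube. Here we guess a small multiple of n/log m such points.

**Lemma 3.2** *Fix q ≥ 2 and η > 0. An instance of MAX-THR(q) with n variables and m terms can be solved in time 2^{ηn} L^{O(1)} with at most 2^{ηn} calls to MAX-THR(q). Each call has n variables and at most m terms, and each of these terms has at most k = ⌈(q−1) log(m+1)/η⌉ conditions.*

**Proof:** Let r = ⌊(q−1)n/k⌋. There are at most (m+1)^r ≤ 2^{ηn} sequences of at most r input terms. For each sequence whose intersection C is non-empty, do the following. (The empty sequence gives C = [q]ⁿ.)

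1. Keep the terms τ that are live in C and have w_C(τ) ≤ k. Delete from them the conditions that are not open in C.
2. Solve the resulting instance over [q]ⁿ.
3. Move each coordinate of the solution to the nearest value in the corresponding interval of C.

Step 3 does not change the truth value of an open condition, and it makes all deleted conditions true. The resulting assignment therefore satisfies at least as many input terms as the optimum found in Step 2. We output the best of these assignments.

Let z\* be optimal, and let S be the multi-set of terms that it satisfies. It suffices to find a sequence for which Step 1 keeps all of S. Start with C = [q]ⁿ. As long as some τ ∈ S has w_C(τ) > k, append τ to the sequence and intersect C with τ. The cell always contains z\*, so all terms of S stay live. Each step lowers Σ_i (|I_i| − 1) by more than k, and this sum is initially (q−1)n. The process thus ends within r steps. □

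### 3.2 Changing the Domain Size

A term cannot express "z_i = a" for an interior value a. A difference of terms can, and negative signs can be removed at the cost of an additive constant. The reason is that the negation of a condition is a condition, and that

$$1-c_1c_2\cdots c_k=\sum_{j=1}^{k}c_1\cdots c_{j-1}(1-c_j). \tag{1}$$

**Lemma 3.3** *Let g be a 0/1-valued function of at most k variables over [q], where k ≥ 1. Then g + (2q)^k is a sum of at most (4q)^k terms in these variables. The terms can be computed from the truth table of g in time polynomial in (4q)^k.*

**Proof:** Write g as a sum of at most q^k products of indicators 1[z_i = a]. Substitute

$$1[z_i=a]=1[z_i\ge a]-1[z_i\ge a+1],$$

where 1[z_i ≥ 0] = 1 and 1[z_i ≥ q] = 0, and expand. This expresses g as a sum of at most (2q)^k terms with signs ±1.

Add 1 for each negative term and apply (1), which turns it into at most k positive terms. Then add empty terms until the total constant added is (2q)^k. The number of terms is at most (k+1)(2q)^k ≤ (4q)^k. □

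**Lemma 3.4** *For every q ≥ 2, B(MAX-THR(q)) = q^σ.*

**Proof:** Define σ_q by B(MAX-THR(q)) = q^{σ_q}.

For q = 2, conditions are literals, and clauses are the functions 1 − c_1⋯c_k. By (1), each clause is a sum of k terms. Rearranging (1) gives

$$c_1\cdots c_k=1-k+\sum_{j=1}^k\bigl(1-c_1\cdots c_{j-1}(1-c_j)\bigr),$$

so each term is a constant plus a sum of k clauses. Neither conversion introduces variables. Hence σ_2 = σ.

It now suffices to prove σ_q ≤ σ_{q'} for all q, q' ≥ 2. Fix θ > σ_{q'}, a number η > 0 and a positive integer ℓ. Let ℓ' = ⌈ℓ log q / log q'⌉, and fix a surjection π from [q']^{ℓ'} onto [q]^ℓ.

Consider one of the calls made in Lemma 3.2. Split its variables into ⌈n/ℓ⌉ blocks of size ℓ, padding the last block. Represent each block, through π, by ℓ' variables over [q']. The number of new variables is n' = ℓ'⌈n/ℓ⌉.

Each old term becomes a 0/1-valued function of at most kℓ' new variables. Replace it by the terms given by Lemma 3.3. Since k = O(log(m+1)), the new instance has at most m(4q')^{kℓ'} = (m+1)^{O(1)} terms. Its objective is the old one, composed with π in every block, plus a constant. As π is onto, an optimal solution of the new instance decodes to an optimal solution of the old one.

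We have n' log q' ≤ n log q + (n/ℓ) log q' + O(1). The total running time is therefore

$$2^{\eta n}\,(q')^{\theta n'}L^{O(1)}\le q^{\theta n}\,2^{(\eta+\theta\log q'/\ell)\,n}\,L^{O(1)} .$$

Letting η → 0, ℓ → ∞ and θ → σ_{q'} proves the claim. □

### 3.3 The Sequence of Critical Margins

**Proof of Theorem 3.1:** If q(μ) = 1, Lemma 2.1 gives a polynomial time algorithm. Otherwise Lemmas 2.1 and 2.2 show that DAC[μ] and MAX-THR(q(μ)) have the same base, and Lemma 3.4 evaluates it. □

**Corollary 3.5** *For each integer j ≥ 2, the base of DAC[μ] is constant on the interval 1/(2j+2) ≤ μ < 1/(2j). Under ETH, its points of discontinuity in (0, 1/2) are exactly 1/4, 1/6, 1/8, ….*

Under SETH, linearly many points suffice for the lower bound.

**Corollary 3.6** *For 0 < μ < 1/4, DAC[μ] can be solved in time q(μ)ⁿ L^{O(1)}. Under SETH, for every β < q(μ) there is a constant A such that it cannot be solved in time βⁿ L^{O(1)}, even on inputs with at most An points.*

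**Proof:** The upper bound is Lemma 2.1 followed by exhaustive search.

For the lower bound, suppose that some β = q(μ)^θ with 0 < θ < 1 is feasible for every A. Fix k and η > 0. The Sparsification Lemma [13] writes a k-CNF formula on N variables, in time 2^{ηN} N^{O(1)}, as a disjunction of at most 2^{ηN} k-CNF formulas with O(N) clauses each. Encode blocks of ℓ Boolean variables over [q(μ)], as in the proof of Lemma 3.4. Each clause then depends on O(1) new variables, so Lemma 3.3 turns it into O(1) terms. Lemma 2.2 turns the resulting instance into O(n) points. Thus k-SAT can be solved in time

$$2^{(\theta+\eta+\theta\log q(\mu)/\ell)N}N^{O(1)}.$$

For small η and large ℓ, the coefficient of N is less than 1 and does not depend on k. This contradicts SETH. □

The randomized version of Theorem 3.1 also describes the learning problem that motivates DAC[μ]. Suppose that a learner must output a 1-cube whose probability is at least that of every (1−2μ)-cube minus ε, in time βⁿ times a polynomial in n, 1/ε and the length of an example. Boxes have VC-dimension 2n, so it suffices to solve DAC[μ] on a sample of size O(n/ε²). Conversely, running the learner on the uniform distribution over P with ε = 1/(2m) solves DAC[μ]. The two problems have the same base.

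## 4 Computation of Dense Cubes without a Margin

Under ETH, the base in Theorem 3.1 is unbounded as μ → 0. We now show that the dependence on μ can be removed if the count is allowed to be approximate. We assume m ≥ 2 and write λ = min{n, log m}.

**Theorem 4.1** *There is a deterministic algorithm that, given any ρ > 1, achieves ratio ρ for DAC[0] in time*

$$\left(2+\frac{\lambda}{\log\rho}\right)^{O(n)}L^{O(1)} .$$

*The implied constants are absolute.*

By Lemma 2.1, it suffices to prove this bound for MAX-THR(q) with at most m terms and q ≤ m. Fix such an instance and an optimal assignment z\*. Let S be the multi-set of terms that z\* satisfies, so that |S| = OPT. We search for a cell around z\* in which most terms of S have few open conditions.

### 4.1 Three Lemmas on Cells

The first lemma provides a starting cell.

**Lemma 4.2** *For every r ≥ 1 there are r terms of S, not necessarily distinct, whose intersection C satisfies*

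$$\frac1{|S|}\sum_{\tau\in S}w_C(\tau)\le\frac{2n}{r+1}.$$

**Proof:** Draw τ_0, τ_1, …, τ_r independently and uniformly from S, and let C be the intersection of τ_1, …, τ_r. Fix a variable z_i and one of the two directions. If τ_0 has a condition on z_i in this direction that is open in C, then that condition is strictly stronger than every such condition in τ_1, …, τ_r. At most one of the r+1 terms has a strictly strongest condition of this kind. By symmetry, τ_0 does so with probability at most 1/(r+1). Summing over the 2n choices gives E w_C(τ_0) ≤ 2n/(r+1). □

The second lemma is used in two ways. It produces a solution, and it bounds the number of terms that can compete with S.

**Lemma 4.3** *Let T be a multi-set of input terms that are live in a cell C and have at most x open conditions each. Then an assignment satisfying at least 2^{−x}|T| of them can be found in polynomial time. In particular, |T| ≤ 2^x OPT.*

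**Proof:** Set each variable independently to one of the two endpoints of its interval, with equal probability. An open condition holds at exactly one endpoint, and the conditions of a term concern different variables. So τ ∈ T is satisfied with probability 2^{−w_C(τ)} ≥ 2^{−x}. The method of conditional expectations makes the choice deterministic. □

The third lemma subdivides a cell so that, in every part, few terms keep many open conditions.

**Lemma 4.4** *Let C, T and x be as in Lemma 4.3, and let Q ≥ 2 be an integer. One can partition C into at most Qⁿ cells, each of which satisfies*

$$\sum_{\tau\in T}Q^{\,w_{C'}(\tau)}\le 2^x|T|\le 4^x\,\mathrm{OPT}. \tag{2}$$

*Here C' denotes the cell of the partition. The time needed is Qⁿ times a polynomial in Q and L.*

**Proof:** We treat the variables one after another. When z_i is treated, each current cell is split along z_i into at most Q parts.

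In a current cell, give each τ ∈ T the weight Q^a 2^b. Here a is the number of its open conditions on treated variables, and b is the number on untreated variables. Initially the total weight is at most 2^x|T|. We show how to split so that no part has larger total weight than its parent.

Let W be the total weight of the terms that have an open condition on z_i. If W = 0, no split is needed. Otherwise place the weight of each such term at the cut of that condition. For j = 1, …, Q−1, let t_j be the smallest cut at which the cumulative weight reaches jW/Q. Split the interval of z_i between t_j − 1 and t_j, for every j.

A condition with cut t_j is open in none of the parts. Hence, in each part, the terms whose condition on z_i is still open had total weight at most W/Q. Their weights are multiplied by Q/2. The weights of the other terms counted in W are multiplied by 1/2. Together they now weigh at most W/2 + W/2 = W, and no other weight changes.

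Once all variables are treated, the total weight is the left side of (2). The second inequality of (2) is Lemma 4.3. □

Note that the right side of (2) does not involve m. For this reason a constant Q suffices to halve x, however small x has become.

### 4.2 The Halving Algorithm

Let δ = min{1/2, 1 − 1/ρ} and r = ⌈n/log m⌉. Let x₀ be the least power of two that is at least min{n, (8 log m)/δ}. Define y ∈ {1, 2, 4, …} as follows.

- If ρ ≥ 4, then y is the largest power of two with y ≤ log ρ − 1.
- If ρ < 4, then y is the least power of two with 2^{−y} ≤ δ.

To *prune* a multi-set T with respect to (C, x) means to discard the terms that are not live in C or have w_C > x.

**Algorithm 4.5:** Explore all branches of the following procedure, and output the best assignment found.

1. Branch over all r-tuples of input terms with non-empty intersection C. Set x = x₀. Let T be the input, pruned with respect to (C, x).
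2. While x > y: apply Lemma 4.4 with Q = 64, branch over the resulting cells, replace C by the chosen cell, halve x, and prune T with respect to (C, x).
3. If ρ < 4: apply Lemma 4.4 with Q = ⌈4^{y+1}/δ⌉, branch over the resulting cells, replace C by the chosen cell, set x = 0, and prune T with respect to (C, 0).
4. Apply Lemma 4.3 to C and T.

**Proof of Theorem 4.1:** Follow the branch that takes the tuple of Lemma 4.2 and afterwards always takes the cell containing z\*. The terms of S stay live on this branch. We count those that are discarded for having too many open conditions.

*Step 1.* The average of w_C over S is at most 2 log m. If x₀ ≥ n, no term of S is discarded. Otherwise x₀ ≥ (8 log m)/δ, and Markov's inequality bounds the loss by (δ/4) OPT.

*Step 2.* Consider a round that starts with parameter x. By (2), the number of terms of T with at least x/2 + 1 open conditions in the new cell is at most

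$$\frac{4^x\,\mathrm{OPT}}{64^{x/2+1}}=\frac{2^{-x}}{64}\,\mathrm{OPT}.$$

The values of x in different rounds are distinct integers, all at least 2y. So all rounds together lose at most 4^{−y} OPT/32. For either definition of y, this is at most (δ/4) OPT.

*Step 3.* Here x ≤ y. By (2), at most 4^y OPT/Q ≤ (δ/4) OPT terms have an open condition in the new cell.

If ρ ≥ 4, we reach Step 4 with |T| ≥ OPT/2 and x ≤ y. The output then has value at least 2^{−y−1} OPT ≥ OPT/ρ. If ρ < 4, we reach it with |T| ≥ (1−δ) OPT ≥ OPT/ρ and x = 0, so the output satisfies all of T.

We turn to the number of branches. Step 1 contributes a factor of at most m^r ≤ m2ⁿ. Step 2 contributes at most max{1, x₀/y}^{6n}, where x₀ ≤ 16λ/δ.

If ρ ≥ 4, then δ = 1/2 and y ≥ (log ρ)/4, so x₀/y ≤ 128λ/log ρ. If ρ < 4, then δ ≥ (log ρ)/4, so x₀ ≤ 64λ/log ρ. In this case also 2^y ≤ δ^{−2}, so Step 3 contributes Qⁿ with Q = O(δ^{−5}). Since λ ≥ 1, the total is at most m(2 + λ/log ρ)^{O(n)} in both cases. □

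For large samples, the dependence on m can be made almost linear.

**Corollary 4.6** *For 0 < ε ≤ 1/2, ratio 1 + ε for DAC[0] can be achieved deterministically with (n/ε)^{O(n)} m log m arithmetic operations, comparisons and roundings.*

**Proof:** Every 1-cube contains a point of ℤⁿ. Use these integer points, instead of the points of P, as origins in Lemma 2.1. For a given origin, keep only the points of P within ℓ_∞-distance 1 of it, and allow 0 as an additional left endpoint. An optimal cube containing that origin can be moved upward in each coordinate until its lower face meets one of its points or the origin, so the reduction remains valid.

Each point of P takes part in at most 3ⁿ instances, and the non-empty instances can be formed by sorting. Run Algorithm 4.5 on each of them, but replace Step 1 by taking C = [q]ⁿ and letting x be the least power of two that is at least n. The search tree has (n/ε)^{O(n)} nodes. The work at a node consists of sorting and scanning the terms of that instance. □

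## 5 Hardness of Approximation

We now show that Corollary 3.6 and Theorem 4.1 together give the right trade-off, up to the constant in the exponent. Let B(μ, γ) denote the base of the problem of achieving ratio m^γ for DAC[μ].

**Theorem 5.1** *Assume Gap-ETH. There are constants c, C, γ₀ > 0 for which the following statements hold, also for randomized algorithms.*

*(a) For all 0 ≤ μ < 1/4 and 0 < γ ≤ γ₀,*

$$\min\{q(\mu),1/\gamma\}^{c}\le B(\mu,\gamma)\le\min\{q(\mu),1/\gamma\}^{C}.$$

*(b) No algorithm achieves ratio 2^{√n} for DAC[0] in time n^{cn} L^{O(1)}.*

*(c) For every constant ρ > 1, no algorithm achieves ratio ρ for DAC[0] in time (log m)^{cn} L^{O(1)}, even if m is bounded by a suitable polynomial in n.*

The additive constant in Lemma 3.3 shrinks a gap by a factor polynomial in q. We restore the gap by taking products. A product of terms on disjoint sets of variables is again a term, so we multiply only such terms.

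Let α, δ₀, Δ be the constants of Gap-ETH, and let κ = ⌈18/δ₀⌉.

**Lemma 5.2** *Let ℓ, h ≥ 1 be integers, and put q = 2^ℓ and k = κq³h. Let φ be an instance of the Gap-ETH problem with N ≥ 18Δℓk/δ₀ variables. There is a randomized construction of an instance of MAX-THR(q) with n = ⌈N/ℓ⌉ variables and at most*

$$m_0=2N\cdot 2^{10\kappa q^4h}$$

*terms, together with a number U > 0, such that:*

- *if φ is satisfiable, then OPT ≥ 2^h U;*
- *otherwise OPT < 6U with probability at least 31/32.*

*The construction takes time polynomial in m₀.*

**Proof:** Split the variables of φ into n blocks of at most ℓ variables, and regard each block as one variable over [q]. The indicator g_c of a clause c depends on at most three blocks. Put K = (2q)³. By Lemma 3.3, K + g_c is a sum of at most (4q)³ terms on these blocks.

Say that two clauses *conflict* if they involve a common block. Draw k clauses independently and uniformly. Keep each clause that conflicts with none of those drawn before it, and drop the others. Define

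$$G(z)=(K+1)^{\#\text{dropped}}\prod_{c\text{ kept}}\bigl(K+g_c(z)\bigr).$$

The kept clauses involve disjoint sets of blocks. Expanding the product therefore writes G as a sum of at most (4q)^{3k} terms. With A = (K+1)^k we have 0 ≤ G ≤ A, and G(z) = A if z satisfies φ.

Suppose now that every assignment violates at least a δ₀ fraction of the clauses, and fix z. There are at least N/3 clauses, and each conflicts with at most 3ℓΔ clauses. Whatever the earlier draws were, the next clause is therefore dropped with probability at most 9ℓΔk/N ≤ δ₀/2. So it is kept and violated by z with probability at least δ₀/2. Using K + 1 ≤ 9q³, we obtain

$$\mathbb E\,\frac{G(z)}A\le\left(1-\frac{\delta_0}{2(K+1)}\right)^k\le e^{-\delta_0k/(18q^3)}\le 2^{-h}.$$

Our instance is the sum of 2^h nℓ independent copies of G, and U = nℓA. If φ is satisfiable, then OPT = 2^h U. Otherwise the value of a fixed z, divided by A, is a sum of independent [0,1]-valued variables whose mean is at most nℓ. By the Chernoff bound, this sum reaches 6nℓ with probability at most 2^{−6nℓ}. There are 2^{nℓ} assignments, so OPT < 6U except with probability 2^{−5nℓ} ≤ 1/32.

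Finally, nℓ ≤ 2N, 2^h ≤ q^k and (4q)³ ≤ q⁹. The number of terms is thus at most 2Nq^{10k} ≤ m₀. □

**Proof of Theorem 5.1:** By Lemmas 5.2 and 2.2, an algorithm with ratio at most 2^{h−3} for DAC[μ] decides the Gap-ETH problem, provided that q ≤ q(μ). Indeed, for satisfiable φ it yields an assignment of value at least 8U. We take c = α/16 and γ₀ = (22κ)^{−2}. In each case below ℓk = o(N), so Lemma 5.2 applies for large N.

(a) The upper bound follows from Corollary 3.6 and from Theorem 4.1 with ρ = m^γ.

For the lower bound, let q be the largest power of two that does not exceed u = min{q(μ), (22κγ)^{−1/4}}. Since γ ≤ γ₀, we have u ≥ 2 and (22κγ)^{−1/4} ≥ γ^{−1/8}. Hence q ≥ 2 and

$$q\ge\sqrt u\ge\min\{q(\mu),1/\gamma\}^{1/16}.$$

Take h = ⌈log N⌉. Then m₀ = N^{O(1)} and log m₀ ≤ 11κq⁴h. By the choice of q, it follows that m^γ ≤ 2^{h/2} ≤ 2^{h−3} for large N. An algorithm with running time βⁿ L^{O(1)} thus decides the Gap-ETH problem in time β^{N/ℓ} N^{O(1)}. This forces β ≥ 2^{αℓ} = q^α.

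(b) Take ℓ = ⌊(log N)/10⌋ and h = ⌈√N⌉ + 3. Then 2^{√n} ≤ 2^{h−3} and log m₀ = O(N^{0.9}). Also n log n ≤ 11N for large N. The running time would be at most 2^{11cN + o(N)}, contrary to Gap-ETH.

(c) Take ℓ = ⌊(log log N)/4⌋ and h = ⌈log ρ⌉ + 3. Then q⁴ ≤ log N, so m₀ = N^{O(1)} = n^{O(1)}. The running time would be at most 2^{4cN + o(N)}, again contrary to Gap-ETH. □

## 6 Conclusions

We end with some questions that our results leave open.

- Theorem 3.1 determines the base exactly, while Theorem 5.1 does so only up to a constant power. We do not know whether ratio 2 already allows a base smaller than q(μ). We also do not know whether Gap-ETH can be replaced by ETH in Section 5.

- The exponent in Theorem 4.1 has not been optimized. Is B(0, γ) = O(1/γ)?

- Let K be any origin-symmetric convex body, and suppose that a translate of K must compete with the translates of (1−2μ)K. If an optimal translate a + (1−2μ)K contains the sample point p, then every center in a + 2μK ⊆ p + K is a valid answer. A uniformly random center in p + K thus succeeds with probability at least (2μ)ⁿ. Given efficient sampling and membership tests, this yields base at most 1/(2μ) for every such body. Under randomized SETH, the base for cubes approaches this bound as μ tends to any critical margin from below. Is some other family of bodies harder than cubes between the critical margins?

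- A learner might be allowed to output any axis-aligned box of volume 1. It could then use different margins in different coordinates, and so interpolate between the steps of Theorem 3.1. The optimal base for this variant is unknown.

## References

[1] P. K. Agarwal, T. Hagerup, R. Ray, M. Sharir, M. Smid, and E. Welzl. Translating a planar object to maximize point containment. In *Proceedings of ESA*, 2002.

[2] S. Ben-David, N. Eiron, and H. U. Simon. The computational complexity of densest region detection. *Journal of Computer and System Sciences*, 64(1):22–41, 2002.

[3] M. de Berg, S. Cabello, and S. Har-Peled. Covering many or few points with unit disks. *Theory of Computing Systems*, 45:446–469, 2009.

[4] P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 96:77–94, 1992.

[5] T. M. Chan. A (slightly) faster algorithm for Klee's measure problem. *Computational Geometry*, 43:243–250, 2010.

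[6] T. M. Chan. Klee's measure problem made easy. In *Proceedings of FOCS*, 2013.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[8] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[9] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

[10] B. Ghazi, R. Kumar, and P. Manurangsi. Differentially private clustering: tight approximation ratios. arXiv:2008.08007, 2020.

[11] S. Har-Peled and S. Mazumdar. Fast algorithms for computing the smallest k-enclosing circle. *Algorithmica*, 41:147–157, 2005.

[12] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

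[14] M. Lampis. Finer tight bounds for coloring on clique-width. *SIAM Journal on Discrete Mathematics*, 34:1538–1558, 2020.

[15] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*, 2017.

[16] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[17] T. Sakai, K. Seto, and S. Tamaki. Solving sparse instances of Max SAT via width reduction and greedy restriction. *Theory of Computing Systems*, 57:426–443, 2015.

[18] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54:40–44, 2005.

[19] V. Shenmaier. Complexity and approximation of the smallest k-enclosing ball problem. *European Journal of Combinatorics*, 48:81–87, 2015.

[20] P. Traxler. The time complexity of constraint satisfaction. In *Proceedings of IWPEC*, 2008.
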